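# Fuzzy Classifiers and Polyhedral Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max–min fuzzy classifiers fail on some linearly separable problems, and replacing either the minimum or the maximum is known to cure this. We show that the two remedies differ as soon as a class is a polyhedron. We study exact classification by finitely many rules with measurable fuzzy sets. The t-norm and the t-conorm are the minimum and the maximum, or continuous Archimedean operations whose generators are analytic and power-like in a sense that covers the usual parametric families. Among these, all convex polyhedra in all dimensions can be classified exactly if and only if the t-norm is nilpotent or only the minimum is replaced. All polyhedra can be classified exactly if and only if only the minimum is replaced. In particular, sum–product rules fail on an intersection of two half-spaces in three dimensions.

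## 1 Introduction

A fuzzy classifier evaluates the premise of a rule by a t-norm and combines the rules of one class by a t-conorm. Every choice of these operations can approximate reasonable classes by crisp boxes, but the choice matters when a boundary is to be reproduced exactly. Klawonn and Klement [3] proved that max–min rules with continuous, piecewise monotone fuzzy sets cannot reproduce the plane $x_1+x_2+x_3=0$. They gave two remedies, each of which handles every hyperplane: the bounded sum in place of the maximum, or the Łukasiewicz t-norm in place of the minimum. Later work showed that max–min classifiers decide locally on two attributes [10], constructed piecewise linear boundaries with the Łukasiewicz t-norm [11], extended the planar results of [3] to non-monotone boundaries [6], and described the class shapes produced by different t-norms [9].

It is natural to ask whether the two remedies are equally good. A single hyperplane cannot distinguish them, so we turn to classes bounded by several hyperplanes. The answer is negative. Replacing the minimum alone suffices for all polyhedra. Once the maximum is replaced by an Archimedean t-conorm, a fixed problem with at most five attributes becomes unsolvable, even if the minimum is replaced as well. This holds for analytic generators, any finite number of rules and arbitrary measurable fuzzy sets. Under an additional condition on the generators at zero, we show that nilpotent t-norms still solve all convex problems, whereas the minimum and the strict t-norms fail on two half-spaces.

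Related obstructions are known for neural networks. Perceptrons of bounded order cannot compute conjunctions of two threshold functions [7], and one hidden layer of rectifiers cannot compute $\max\{0,x_1,x_2\}$ [8]. In our setting only a sign is prescribed, and every rule may transform every attribute by its own measurable function. The main work is to control this freedom.

Section 2 fixes the framework and states the result. Section 3 contains the constructions. The impossibility proofs follow in Section 4 for the minimum and in Section 5 for Archimedean t-norms.

## 2 Formal Framework

Let $X=[0,1]^p$. A rule base is a finite list of rules, with repetitions allowed, of the form

$$R:\quad\text{If } x_1 \text{ is } \mu_R^{(1)} \text{ and } \dots \text{ and } x_p \text{ is } \mu_R^{(p)} \text{ then class is } C_R .$$

Here $C_R\in\{P,N\}$, and the fuzzy sets $\mu_R^{(i)}:[0,1]\to[0,1]$ are Lebesgue measurable. For a t-norm $T$ and a t-conorm $S$ we put

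$$\mu_R(x)=T\big(\mu_R^{(1)}(x_1),\dots,\mu_R^{(p)}(x_p)\big),\qquad \mu_C(x)=S\big(\mu_R(x): C_R=C\big).$$

The point $x$ is assigned to the class with the strictly larger degree, and to *unknown* in case of a tie.

A problem is given by a function $f:X\to\mathbb R$. A rule base *solves* $f$ if it assigns $P$ wherever $f>0$ and $N$ wherever $f<0$. Nothing is required where $f=0$. The problem is

- *linear* if $f$ is affine;
- *convex* if $f$ is a minimum of finitely many affine functions;
- *polyhedral* if $f$ is built from affine functions by finitely many minima and maxima.

By *Archimedean* we always mean continuous Archimedean. Such operations have additive generators [4]:

$$T(a,b)=t^{(-1)}(t(a)+t(b)),\qquad S(a,b)=s^{(-1)}(s(a)+s(b)).$$

The maps $t,s:[0,1]\to[0,\infty]$ are continuous, $t$ is strictly decreasing with $t(1)=0$, and $s$ is strictly increasing with $s(0)=0$. Their pseudo-inverses are $t^{(-1)}(v)=t^{-1}(\min\{v,t(0)\})$ and $s^{(-1)}(v)=s^{-1}(\min\{v,s(1)\})$. The t-norm is *strict* if $t(0)=\infty$, like the product. Otherwise it is *nilpotent*, like the Łukasiewicz t-norm. We use two conditions on the generators that occur.

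**(R1)** They are real analytic on $(0,1)$ with nowhere vanishing derivative.

**(R2)** For small $a>0$ we have $s(a)=a^{\kappa}A(a)$ and, if $T$ is nilpotent, $t(0)-t(a)=a^{\lambda}B(a)$. Here $\kappa,\lambda>0$, and $A,B$ are analytic and positive at $0$.

Both conditions hold for the Archimedean members of the Frank, Hamacher, Yager, Dombi, Aczél–Alsina, Schweizer–Sklar and Sugeno–Weber families and their dual t-conorms.

**Theorem 1.** *Let $T$ be the minimum or Archimedean, let $S$ be the maximum or Archimedean, and assume (R1) and (R2). With the dimension $p$ unrestricted, the solvable problems are as follows.*

| | $S=\max$ | $S$ Archimedean |
|---|---|---|
| $T=\min$ | not all linear | all linear, not all convex |
| $T$ strict | all polyhedral | all linear, not all convex |
| $T$ nilpotent | all polyhedral | all convex, not all polyhedral |

The positive statements are Proposition 2 and Theorem 4. Their rule bases have continuous monotone fuzzy sets and return *unknown* exactly where $f=0$. The negative statements are Theorems 7, 9 and 11, which use the problems

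$$\begin{aligned}
f_0&=x_2+x_3-2x_1,\\
f_1&=\min\{x_1-x_2,\ x_3+x_4-2x_1\},\\
f_2&=\min\{x_1-x_2,\ x_1-x_3\},\\
f_3&=\min\{x_1-x_2,\ \max\{x_1-x_3,\ x_4-x_5\}\}.
\end{aligned}$$

The first column and the linear cases are essentially known [3, 11]. The other four statements in the second column are the new ones.

## 3 Solvable Problems

Let $T$ be Archimedean and let $\Lambda\ge0$ be affine on $X$. We can write $\Lambda(x)=\sum_i\Lambda_i(x_i)$ with affine $\Lambda_i\ge0$. The fuzzy sets $t^{(-1)}\circ\Lambda_i$ then form a rule with

$$\mu_R=t^{(-1)}\circ\Lambda. \tag{1}$$

The following constructions adapt those of [3, 11].

**Proposition 2.** *(i) If $S$ is Archimedean, every linear problem is solvable with any t-norm.*

*(ii) If $S=\max$ and $T$ is Archimedean, every polyhedral problem is solvable.*

*Proof.* (i) Write $f=\sum_i\Lambda_i(x_i)-c$ with affine $\Lambda_i\ge0$ and $c\ge0$. For small $\eta>0$, take $p$ rules for $P$ with degrees $s^{-1}(\eta\Lambda_i(x_i))$ and one rule for $N$ with degree $s^{-1}(\eta c)$. Each rule needs one fuzzy set, and its other fuzzy sets are constantly $1$. Then $s(\mu_P)-s(\mu_N)=\eta f$.

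(ii) Differences of finite maxima of affine functions are closed under negation. They are closed under maxima by the identity $\max\{a-b,c-d\}=\max\{a+d,c+b\}-(b+d)$. Hence $f=\max_j\ell_j-\max_k\ell'_k$ with affine $\ell_j,\ell_k'$. Choose $0<c<t(0)$ and a small $\eta>0$. Apply (1) to $c-\eta\ell_j$ for class $P$ and to $c-\eta\ell'_k$ for class $N$. Then $t(\mu_N)-t(\mu_P)=\eta f$. □

Now let $T$ be nilpotent and $S$ Archimedean. By (1), a rule can contribute $\psi(\ell(x))$ to the sum of generator values, where $\ell$ is any small affine function and

$$\psi(u)=s\big(t^{(-1)}(t(0)-u)\big).$$

The function $\psi$ is continuous, vanishes for $u\le0$ and increases for $u>0$. Two half-spaces are easy, since

$$\psi(v_1)-\psi(v_1-v_2)-\psi(-v_1)-\psi(-v_2)$$

has the sign of $\min\{v_1,v_2\}$. For more half-spaces we use iterated differences, which vanish on all facets, and average them to make them positive inside.

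**Lemma 3.** *Assume (R2). For every $m$ there are finitely many linear forms $L_r$ on $\mathbb R^m$ and signs $c_r=\pm1$ such that*

$$\operatorname{sign}\sum_r c_r\psi(L_r(v))=\operatorname{sign}\min_j v_j$$

*for all $v$ in a neighbourhood of $0$.*

*Proof.* Put $q=\kappa/\lambda$ and fix an integer $n>q$. By (R2) and the inverse function theorem, for small $u>0$ the function $\psi(u)$ equals $u^q$ times an analytic function of $u^{1/\lambda}$ that is positive at $0$. So there are $c,C,\delta>0$ with

$$\psi(u)\ge cu^q,\qquad |\psi^{(j)}(u)|\le Cu^{q-j}\qquad(0<u\le\delta,\ 0\le j\le n+1).$$

We take $v$ so small that all arguments below are at most $\delta$.

Let $\Delta_wg(u)=g(u)-g(u-w)$. For small $w>0$, the total variation of $\Delta_w^n\psi$ on $(-\infty,2nw]$ is at most $2^n\psi(2nw)$. On $[2nw,\delta]$ its derivative is bounded in absolute value by $Cw^n(u/2)^{q-n-1}$. Integration gives

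$$\operatorname{Var}_{(-\infty,\delta]}\Delta_w^n\psi\le C_1w^q. \tag{2}$$

The same bound holds for $|\Delta_w^n\psi|$. It also holds for $|\Delta_{-w}^n\psi|$, because $\Delta_{-w}^n\psi(u)=(-1)^n\Delta_w^n\psi(u+nw)$.

Put $D=n(m-1)$ and, for $0\le\theta\le1$,

$$g_i(\theta,v)=\Big(\prod_{j\ne i}\Delta_{v_j}^n\,\psi\Big)(\theta v_i).$$

This is an integer combination of terms $\psi(\theta v_i-\sum_{j\ne i}k_jv_j)$ with $0\le k_j\le n$. The absolute values of the coefficients sum to $2^D$.

Let $\rho(\theta)=(D+1)(1-\theta)^D$, and let $\Psi$ be the $(D+1)$-fold integral of $\psi$ from $-\infty$. If all $v_j>0$, Cauchy's formula for repeated integration yields

$$\int_0^1g_i(\theta,v)\rho(\theta)\,d\theta=\frac{(D+1)!}{v_i^{D+1}}\Big(\prod_{j\ne i}\Delta_{v_j}^n\Psi\Big)(v_i)\ \ge\ 0. \tag{3}$$

The inequality holds because this is a difference of order $D$ with positive steps and $\Psi^{(D)}\ge0$.

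Split $[0,1]$ into $K$ intervals of $\rho$-mass $1/K$, with right endpoints $\theta_1,\dots,\theta_K$. Comparing interval by interval, as in Koksma's inequality [5], we get

$$\Big|\sum_k g(\theta_k)-K\int_0^1 g\rho\Big|\le\operatorname{Var}g \tag{4}$$

for every $g$ of bounded variation. Define $\Gamma(v)=\sum_{i,k}g_i(\theta_k,v)$, and let $w=v_{i_0}=\min_jv_j$.

Suppose $w>0$. For $i\ne i_0$ the product defining $g_i$ contains $\Delta_w^n$. Hence (2), (3) and (4) give

$$\sum_kg_i(\theta_k,v)\ge-2^DC_1w^q.$$

For $i=i_0$ all shifted arguments are non-positive, so $g_{i_0}(\theta,v)=\psi(\theta w)$. Since $\psi$ is monotone,

$$\sum_kg_{i_0}(\theta_k,v)\ge Kcw^q\int_0^1\theta^q\rho(\theta)\,d\theta .$$

Thus $\Gamma(v)>0$ once $K$ is large, independently of $v$. Fix such a $K$.

If $w=0$, then $\Gamma(v)=0$. Indeed, $g_i$ contains the factor $\Delta_0=0$ for $i\ne i_0$, and all arguments in $g_{i_0}$ are non-positive.

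If $w<0$, then $|g_i|\le2^DC_1|w|^q$ for $i\ne i_0$, and all arguments in $g_{i_0}$ are at most $D|w|$. Hence $\Gamma(v)\le C_2|w|^q$ for a constant $C_2>0$.

For an integer $M>C_2/c$, the function $\Gamma(v)-M\sum_j\psi(-v_j)$ therefore has the required sign in all three cases. It has the required form because its coefficients are integers. □

**Theorem 4.** *If $T$ is nilpotent, $S$ is Archimedean and (R2) holds, every convex problem is solvable.*

*Proof.* Let $f=\min_{j\le m}\ell_j$ and $\ell=(\ell_1,\dots,\ell_m)$. For each term of Lemma 3, apply (1) to $t(0)-L_r(\eta\ell(x))$. Use class $P$ if $c_r=1$ and class $N$ otherwise. For small $\eta>0$ the sums of generator values stay below $s(1)$. Then $s(\mu_P)-s(\mu_N)=\sum_rc_r\psi(L_r(\eta\ell))$, which has the sign of $f$. □

## 4 Rules with the Minimum

We use two standard facts [2]. Almost every point of a measurable set is a density point of it. Moreover, a measurable function is *approximately continuous* at almost every point $a$, which means that it is continuous at $a$ along a measurable set of density one at $a$.

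Given a rule base, let $G$ be the set of $a\in(0,1)$ with two properties:

- all fuzzy sets are approximately continuous at $a$;
- $a$ is a density point of each set $\{\mu_R^{(i)}=1\}$ that contains it.

Then $G$ has full measure. For Archimedean $S$, put $c_R=1$ if $C_R=P$ and $c_R=-1$ otherwise. At points where all $\mu_R(x)<1$, define

$$h(x)=\sum_Rc_R\,s(\mu_R(x)).$$

We call $x$ a *facet point* if, near $x$, the function $f$ is affine and non-constant, and $f(x)=0$. The next lemma serves this section and the following one.

**Lemma 5.** *Let $T$ be continuous, let $S$ be Archimedean, and let the rule base solve $f$.*

*(i) Wherever $h$ is defined and $f\ne0$, it has the sign of $f$.*

*(ii) At every facet point $x\in G^p$, all $\mu_R(x)<1$ and $h(x)=0$.*

*Proof.* Part (i) holds because $s^{(-1)}$ is non-decreasing.

For (ii), choose sets $A_i$ of density one at $x_i$ along which all $\mu_R^{(i)}$ are continuous at $x_i$, and on which those with $\mu_R^{(i)}(x_i)=1$ are constantly $1$. The product $\prod A_i$ has density one at $x$. It therefore contains points of both classes arbitrarily close to $x$.

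If $\mu_R(x)=1$, then all fuzzy sets of $R$ equal $1$ at $x$, and so $\mu_{C_R}=1$ on $\prod A_i$. No point of this product could then be assigned to the other class, a contradiction. Thus all $\mu_R(x)<1$, and $h$ is continuous at $x$ along $\prod A_i$. Now (i) gives $h(x)=0$. □

The minimum only compares values. On an oblique plane, such comparisons are locally constant in the sense of density. This is a measurable counterpart of the local arguments in [3, 10].

**Lemma 6.** *Let finitely many measurable functions of each of the variables $u_1,u_2,u_3\in(0,1)$ be given. There are a point $z$ with $z_2+z_3=2z_1$ and sets $A_i\ni z_i$ of density one at $z_i$ such that the difference of any two of the functions has constant sign ($+$, $0$ or $-$) on $A_1\times A_2\times A_3$. The sets $A_i$ can be chosen inside any given set of full measure.*

*Proof.* Call $c$ an *atom* of a function $g$ if $\{g=c\}$ has positive measure. There are only countably many atoms. Choose $(z_2,z_3)$ uniformly at random and put $z_1=(z_2+z_3)/2$. Any two coordinates of $z$ have a joint density, so the following statements hold almost surely.

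- Each $z_i$ lies in the given set, and all functions of $u_i$ are approximately continuous at $z_i$.
- For functions $g,g'$ of $u_i$ and atoms $c$ of $g$, the point $z_i$ is a density point of each set $\{g=g'\}$ and $\{g=c\}$ that contains it.
- If $g(z_i)=g'(z_j)$ with $i\ne j$, the common value is an atom of both functions. This follows from Fubini's theorem.

Strict inequalities at $z$ persist on sets of density one by the first statement, and equalities persist by the other two. Intersect these finitely many sets. □

**Theorem 7.** *Let $T=\min$. If $S=\max$, then $f_0$ is not solvable. If $S$ is Archimedean, then $f_1$ is not solvable.*

*Proof.* For $S=\max$, apply Lemma 6 to all fuzzy sets and the constant $0$. The assigned class depends only on the order of these values. It is therefore constant on $A_1\times A_2\times A_3$, although this product meets both classes of $f_0$.

Now let $S$ be Archimedean and suppose that $f_1$ is solved. Consider the points $x=(u_1,u_1,u_2,u_3)$. They are facet points if $u_2+u_3>2u_1$, and they satisfy $f_1<0$ if $u_2+u_3<2u_1$.

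Apply Lemma 6, with $A_i\subseteq G$, to all fuzzy sets and the constant $1$. On $\prod A_i$, each $\mu_R$ coincides with one fixed fuzzy set and is either always or never equal to $1$. The product contains facet points, so Lemma 5 excludes the first possibility. Consequently

$$h=g_1(u_1)+g_2(u_2)+g_3(u_3)\quad\text{on } A_1\times A_2\times A_3$$

for suitable real functions $g_i$.

For small $\delta>0$ and $j=2,3$, choose

$$a_j\in A_j\cap(z_j-2\delta,z_j-\delta),\qquad b_j\in A_j\cap(z_j+2\delta,z_j+3\delta),$$

and fix $u_1=z_1$. By Lemma 5, $h$ vanishes for $(u_2,u_3)=(a_2,b_3)$, $(b_2,a_3)$ and $(b_2,b_3)$. By additivity it vanishes for $(a_2,a_3)$. But $f_1<0$ there, which contradicts Lemma 5(i). □

## 5 Rules with Archimedean t-Norms

Throughout this section, $T$ and $S$ are Archimedean and satisfy (R1). Suppose that a rule base solves $f_2$ or $f_3$. We restrict $h$ to the hyperplane $x_1=x_2$, parametrized by $e,e'\in G^d$ as follows:

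$$z(e,e')=(e,e,e')\quad\text{for } f_2,\ d=1,$$

$$z(e,e')=(e_1,e_1,e_1',e_2,e_2')\quad\text{for } f_3,\ d=2.$$

If $e_j>e_j'$ for some $j$, then $z(e,e')$ is a facet point. If $e_j<e_j'$ for all $j$, it belongs to class $N$.

Every coordinate of $z$ depends only on $e$ or only on $e'$. Hence $\mu_R(z(e,e'))=T(a_R(e),b_R(e'))$ with measurable $a_R,b_R$. Choose $E\subseteq G^d$ of positive measure on which each $a_R$ and each $b_R$ is constantly $0$, is constantly $1$, or takes values in $(0,1)$. Since $z(E\times E)$ contains facet points, Lemma 5 shows that no rule has $a_R\equiv b_R\equiv1$.

Omit the rules with $a_R\equiv0$ or $b_R\equiv0$, which contribute nothing. For the others put $\alpha_R=t\circ a_R$ and $\beta_R=t\circ b_R$. With $\varphi=s\circ t^{(-1)}$ we obtain on $E\times E$

$$K(e,e'):=h(z(e,e'))=\sum_Rc_R\,\varphi\big(\alpha_R(e)+\beta_R(e')\big). \tag{5}$$

All arguments of $\varphi$ lie in $(0,\infty)$. There $\varphi$ is analytic, except at $t(0)$ when $T$ is nilpotent. Lemma 5 gives

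$$K(e,e')=0\ \text{ if } e_j>e'_j\text{ for some } j,\qquad K(e,e')<0\ \text{ if } e_j<e_j'\text{ for all } j. \tag{6}$$

We want to apply analytic continuation to (5), although $\alpha_R$ and $\beta_R$ are merely measurable. To do so, we pass to a smallest analytic manifold that carries a non-null part of their values.

**Lemma 8.** *Let $W:E\to\mathbb R^M$ be measurable. After replacing $E$ by a subset of positive measure, we can write $W=w\circ y$. Here $y$ is a measurable map into an open ball $\Omega\subseteq\mathbb R^n$, $n\ge0$, the map $w$ is analytic on $\Omega$, and the following holds.*

$(*)$ *If an analytic function on a connected open set $U\subseteq\Omega$ vanishes at $y(e)\in U$ for a non-null set of points $e$, it vanishes identically.*

*Proof.* Factorizations without $(*)$ exist, for instance with $n=M$ and $w$ the identity. Take one with minimal $n$. If $n=0$, then $(*)$ is trivial.

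Let $n\ge1$, and let $F\not\equiv0$ be analytic on $U$. At each zero of $F$, some partial derivative $\partial^\nu F$, possibly $F$ itself, vanishes and has non-zero gradient. By the implicit function theorem, the zero set of $F$ is covered by countably many images of analytic embeddings of $(n-1)$-dimensional balls. If one of these images had a non-null preimage under $y$, we would obtain a factorization of dimension $n-1$. This contradicts minimality. □

Apply the lemma to $W=(\alpha_R,\beta_R)_R$. From now on we regard $\alpha_R$ and $\beta_R$ as analytic functions on $\Omega$. Since (6) prevents $K$ from being constant, we have $n\ge1$.

Call $y_0\in y(E)$ *essential* if all its neighbourhoods have non-null preimages. The point $y(e)$ is essential for almost every $e$. We may replace $E$ by the preimage of any neighbourhood of an essential point without losing (6) or $(*)$.

**Theorem 9.** *If $T$ is strict, $S$ is Archimedean and (R1) holds, then $f_2$ is not solvable.*

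*Proof.* Restrict to a small ball $B$ around an essential point. By (5), $K(e,e')=H(y(e),y(e'))$ with $H$ analytic on $B\times B$.

For a non-null set of points $e'$, the set $\{e\in E:e>e'\}$ is non-null. For these $e'$, (6) and $(*)$ give $H(\cdot,y(e'))\equiv0$. Applying $(*)$ in the second argument gives $H\equiv0$. This contradicts (6) for $e<e'$. □

For the product and the bounded sum this is in sharp contrast to the smooth case, since sum–product rules solve every problem given by a polynomial. Note also that $f_2$ is solved by three max–min rules, with $\mu_P=x_1$ and $\mu_N=\max\{x_2,x_3\}$.

For nilpotent $T$, the singularity of $\varphi$ blocks this argument, as it must by Theorem 4. We need to continue the two branches of each singular term separately. The following lemma is the classical prolongation argument for abelian relations of webs [1], with an inhomogeneous term.

**Lemma 10.** *Let $H,\gamma_1,\dots,\gamma_k$ be analytic on an open ball $B$. Assume that the gradients $\nabla\gamma_j$ are non-zero and pairwise linearly independent at every point. Suppose that*

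$$H+\sum_jF_j\circ\gamma_j=0$$

*on an open ball $U\subseteq B$, where $F_j$ is analytic on $\gamma_j(U)$. Then each $F_j\circ\gamma_j$ extends analytically from $U$ to $B$.*

*Proof.* Let $V$ be the vector of the functions $F_j^{(i)}\circ\gamma_j$ with $1\le j\le k$ and $0\le i<k$. Differentiate the identity $k$ times in a constant direction $\xi$. This shows that

$$\sum_j(F_j^{(k)}\circ\gamma_j)\,\langle\nabla\gamma_j,\xi\rangle^k$$

is a polynomial in $\xi$ whose coefficients are affine functions of $V$ with coefficients analytic on $B$.

The $k$-th powers of $k$ pairwise non-proportional linear forms are linearly independent, as one sees from a Vandermonde determinant on a generic plane. Their Gram matrix is therefore invertible throughout $B$, and we can solve for the functions $F_j^{(k)}\circ\gamma_j$. It follows that

$$\partial_lV=M_lV+m_l\quad\text{on } U,$$

with matrices $M_l$ and vectors $m_l$ analytic on all of $B$.

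Fix $y_1\in U$. For $y\in B$, this system gives a linear ordinary differential equation along the segment from $y_1$ to $y$. Its solution with initial value $V(y_1)$ exists on the whole segment. The final value depends analytically on $y$ and equals $V(y)$ for $y\in U$. □

**Theorem 11.** *If $T$ is nilpotent, $S$ is Archimedean and (R1) holds, then $f_3$ is not solvable.*

*Proof.* We show that the vanishing of $K$ on three quadrants around a suitable point forces a zero in the fourth.

*Step 1: the singular terms.* Consider the following analytic functions on $\Omega$: the functions $\alpha_R+\beta_R-t(0)$, the components of all $\nabla\alpha_R$, and the $2\times2$ minors of all pairs $(\nabla\alpha_R,\nabla\alpha_{R'})$. By $(*)$ there is an essential point $y_0$ at which none of them vanishes unless it vanishes identically. Let $B$ be a sufficiently small ball around $y_0$.

If $\alpha_R(y_0)+\beta_R(y_0)\ne t(0)$, the term $\varphi(\alpha_R(y)+\beta_R(y'))$ is analytic on $B\times B$. Otherwise $\beta_R\equiv t(0)-\alpha_R$, and the term equals

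$$\varphi\big(t(0)+\alpha_R(y)-\alpha_R(y')\big).$$

This is constant if $\alpha_R$ is constant. In the remaining case, we call $R$ *singular*. Then $\nabla\alpha_R\ne0$ on $B$, and the term is analytic wherever $\alpha_R(y)\ne\alpha_R(y')$.

For two singular rules, the gradients are either parallel throughout $B$ or independent throughout $B$. Group the singular rules accordingly, and let $\gamma_1,\dots,\gamma_k$ consist of one function $\alpha_R$ from each group.

For each $j$, choose a neighbourhood $B_j\subseteq B$ of $y_0$ that is an open box in analytic coordinates with first coordinate $\gamma_j$. On $B_j$, every $\alpha_R$ of group $j$ is an analytic function of $\gamma_j$ with non-vanishing derivative. Take a ball $B'\subseteq B\cap\bigcap_jB_j$ around $y_0$, and replace $E$ by $y^{-1}(B')$.

For fixed $e'\in E$ and $y'=y(e')$ we now have $K(e,e')=Q(y(e))$, where

$$Q=H+\sum_{j=1}^kF_j\circ\gamma_j\quad\text{on } B'. \tag{7}$$

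Here $H$ is analytic on $B$, and $F_j$ is analytic on the interval $\gamma_j(B_j)$ except at $\gamma_j(y')$.

*Step 2: the choice of $e'$.* Define the sign pattern

$$\sigma(e,e')=\Big(\operatorname{sign}\big(\gamma_j(y(e))-\gamma_j(y(e'))\big)\Big)_{j\le k}.$$

By $(*)$ it lies in $\{+,-\}^k$ for almost every pair. Clearly $\sigma(e',e)=-\sigma(e,e')$.

Write $e\prec_1e'$ if $e_1<e_1'$ and $e_2<e_2'$. Write $e\prec_2e'$ if $e_1<e_1'$ and $e_2>e_2'$. Let $\prec$ be either relation, and put

$$\begin{aligned}
\mathrm{In}(e')&=\{\pi:\ \sigma(e,e')=\pi\text{ for a non-null set of } e\prec e'\},\\
\mathrm{Out}(e')&=\{\pi:\ \sigma(e',e)=\pi\text{ for a non-null set of } e\succ e'\}.
\end{aligned}$$

By Fubini's theorem, $\sigma(e,e')\in\mathrm{Out}(e)\cap\mathrm{In}(e')$ for almost every pair $e\prec e'$.

Partition $E$ into finitely many measurable sets on which both $\mathrm{In}$ and $\mathrm{Out}$ are constant. Each non-null part has a density point and hence contains a non-null set of pairs $e\prec e'$. On such a part $\mathrm{In}\cap\mathrm{Out}\ne\emptyset$. Thus $\mathrm{In}(e')\cap\mathrm{Out}(e')\neq\emptyset$ for almost every $e'$.

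Fix a point $e'$ with this property for both relations. There are then patterns $\pi,\tau$ such that $\sigma(\cdot,e')$ takes each of the following values on a non-null set:

$$\pi\ \text{ for } e\prec_2e',\qquad-\pi\ \text{ for } e\succ_2e',\qquad-\tau\ \text{ for } e\succ_1e',\qquad\tau\ \text{ for } e\prec_1e'.$$

By (6), $K(e,e')=0$ on the first three sets and $K(e,e')<0$ on the fourth.

*Step 3: continuation.* For $\omega\in\{+,-\}^k$, let $O_\omega$ be the open set of $y\in B'$ with $\operatorname{sign}(\gamma_j(y)-\gamma_j(y'))=\omega_j$ for all $j$. By (7), $Q$ is analytic on $O_\omega$. For $\omega=\pi,-\pi,-\tau$, cover $O_\omega$ by countably many balls contained in it. Step 2 and $(*)$ show that $Q\equiv0$ on one of them, say $U_\omega$.

Apply Lemma 10 on $U_\pi$ and on $U_{-\pi}$. For every $j$ and both signs, this gives a function $F_j^{\pm}$, analytic on $B$, that agrees with $F_j\circ\gamma_j$ on a ball in

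$$\{y\in B_j:\ \pm(\gamma_j(y)-\gamma_j(y'))>0\}.$$

This set is connected, being a box in the chosen coordinates. Hence the two functions agree on all of it. Therefore

$$Q_\omega=H+\sum_jF_j^{\omega_j}$$

is analytic on $B$ and equals $Q$ on $O_\omega$, for every pattern $\omega$.

The functions $Q_\pi$, $Q_{-\pi}$ and $Q_{-\tau}$ each vanish on a ball, so they vanish identically. On the other hand,

$$Q_\tau+Q_{-\tau}=2H+\sum_j(F_j^++F_j^-)=Q_\pi+Q_{-\pi}.$$

Thus $Q_\tau\equiv0$, and $K(e,e')=0$ on the fourth set of Step 2. This is a contradiction. □

This completes the proof of Theorem 1.

## 6 Conclusions

For the operations covered by Theorem 1, the two remedies of [3] are not interchangeable. With the maximum retained, any Archimedean t-norm reproduces every polyhedral boundary. With an Archimedean t-conorm, the capability depends on whether the t-norm is nilpotent, and it always falls short of general polyhedra. Using both remedies together even loses problems: the Łukasiewicz t-norm solves $f_3$ with the maximum, but not with the bounded sum. Neither more rules nor more irregular measurable fuzzy sets overcome these limits.

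The negative results concern correctness at every point of the two classes and make no claim about approximation. We have not determined whether four attributes in Theorem 7 and five in Theorem 11 are the smallest possible numbers. Ordinal sums of t-norms or t-conorms are not covered by Theorem 1.

## References

1. Blaschke, W., Bol, G.: Geometrie der Gewebe. Springer, Berlin (1938)
2. Evans, L.C., Gariepy, R.F.: Measure theory and fine properties of functions. CRC Press, Boca Raton (1992)
3. Klawonn, F., Klement, E.P.: Mathematical analysis of fuzzy classifiers. In: Advances in Intelligent Data Analysis, LNCS 1280. Springer, Berlin (1997), 359–370
4. Klement, E.P., Mesiar, R., Pap, E.: Triangular norms. Kluwer, Dordrecht (2000)
5. Kuipers, L., Niederreiter, H.: Uniform distribution of sequences. Wiley, New York (1974)
6. Kuncheva, L.I.: How good are fuzzy if-then classifiers? IEEE Transactions on Systems, Man, and Cybernetics, Part B **30** (2000), 501–517
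7. Minsky, M., Papert, S.: Perceptrons. MIT Press, Cambridge (1969)
8. Mukherjee, A., Basu, A.: Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073 (2017)
9. Nürnberger, A., Klose, A., Kruse, R.: Discussing cluster shapes of fuzzy classifiers. Proc. NAFIPS'99, New York (1999)
10. von Schmidt, B., Klawonn, F.: Fuzzy max-min classifiers decide locally on the basis of two attributes. Mathware and Soft Computing **6** (1999), 91–108
11. von Schmidt, B., Klawonn, F.: Construction of fuzzy classification systems with the Łukasiewicz t-norm. Proc. NAFIPS 2000, Atlanta (2000)
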